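# A sharp limit to posterior consistency of the factor dimensionality under Laplace slabs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine by how much the adaptive spike and slab posterior of Ohn, Lin and Kim can overestimate the number of factors. Consider $n$ observations of $p$ variables, with $r$ factors, $s$ nonzero rows and largest eigenvalue at most $\lambda$. Under mild growth conditions, the worst-case number of spurious factors has exact order $\lambda r/\{s\log^2(p\vee n)\}$ once this ratio is large. For $\lambda\asymp s$, the known consistency condition $r\lesssim\log(p\vee n)/\log n$ can therefore be relaxed to $r\lesssim\log^2(p\vee n)$, and no further. The failure occurs for strong, well-conditioned signals. Its cause is the Laplace slab, which can prefer a factorization with too many columns. We also prove that no choice of prior model weights restores model selection at the rate attained by thresholding, whereas a normal slab removes the restriction on $r$. An explicit example with four factors and ten active variables is given.

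## 1 Introduction

In this paper, we study the posterior distribution of the number of columns $\xi$ of a row-sparse loading matrix $B$ in the factor model

$$Y_1,\dots,Y_n\overset{\rm iid}{\sim}\mathsf N(0,\Sigma),\qquad \Sigma=BB^\top+\psi I,\qquad B\in\mathbb R^{p\times\xi}.$$

The true loading matrix has rank $r$ and $s$ nonzero rows, and $\lambda$ bounds the largest eigenvalue of the true covariance matrix. We write $\ell:=\log(p\vee n)$.

On the frequentist side, Cai, Ma and Wu (2015) found the minimax eigengap for estimating $r$. Among Bayesian results, Gao and Zhou (2015) proved consistency for orthogonal loadings and $r\lesssim\log p$. Ohn and Kim (2022) allowed larger $r$, using a prior that depends on the true sparsity.

The closest work is Ohn, Lin and Kim (2024), henceforth OLK. Their adaptive spike and slab (AdaSS) prior needs neither orthogonality nor knowledge of $s$. For $\lambda\lesssim s$, their Theorem 1 gives $r\le\xi\le(1+\delta)r$ a posteriori, and gives $\xi=r$ if $r\lesssim\ell/\log n$. When $p$ is polynomial in $n$, the latter condition requires $r$ to be bounded.

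One might expect that a finer proof would give $\xi=r$ for all $r$. We show that this is false, and we prove matching upper and lower bounds of order $\lambda r/(s\ell^2)$ on the worst-case excess $\xi-r$. The obstruction is the Laplace slab, which is also used by Ročková and George (2016). The likelihood depends on $B$ only through $BB^\top$, while the slab rewards a small entrywise $\ell_1$ norm. We construct matrices for which extra columns save more in $\ell_1$ norm than the prior charges for them.

This differs from two known difficulties. The spurious columns of Frühwirth-Schnatter, Hosszejni and Lopes (2025) trade off against unequal noise variances. The inflation of loadings found by Ma and Liu (2022) occurs when $s\ge n$. In our examples the noise variance is common, $s\ll n$, and the posterior of $BB^\top$ is consistent.

Our construction borrows a fact from dictionary learning: the $\ell_1$ objective for Bernoulli–Gaussian data has sharp minima at the true atoms (Gribonval and Schnass, 2010; Bai, Jiang and Sun, 2019). We place such minima on more lines than an orthonormal basis can follow. Bandeira, Mixon and Steinerberger (2024) study a related factorization cost, with squared $\ell_1$ norms and any number of columns.

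Section 2 describes the prior and its geometry. Section 3 states the asymptotic results, Section 4 gives the explicit example, and Section 5 concludes. Proofs are in the supplement.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_1$ for the Frobenius, nuclear and entrywise $\ell_1$ norms. Eigenvalues $\lambda_1(\cdot),\lambda_2(\cdot),\dots$ are in decreasing order. For $S\subset[p]$, $\mathbb R^{S\times k}$ is the space of $p\times k$ matrices that vanish outside the rows $S$. The symbol $\mathsf P_\Sigma$ denotes probability or expectation for the sample, and $a_n\lesssim b_n$ means $a_n=O(b_n)$. We set $m:=p\vee n$ and $\hat\Sigma:=n^{-1}\sum_iY_iY_i^\top$.

## 2 The prior and overcomplete factorizations

### 2.1 Prior distribution

Fix $A>0$ and let $q$ be the largest number of columns allowed. After zero columns are discarded, the AdaSS prior draws a nonempty $S\subset[p]$ and $\xi\in[q]$ with probabilities

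$$\pi(S,\xi)\propto\binom p{|S|}^{-1}e^{-A|S|\xi\ell}.\tag{2.1}$$

The entries of $B\in\mathbb R^{S\times\xi}$ are then independent with density $e^{-|x|}/2$. Independently, $\psi$ is inverse gamma with fixed shape $a_1$ and rate $a_2$. We write $\omega:=|S|$.

### 2.2 The gain from additional columns

For $L\succeq0$ of rank at most $k$, define

$$f_k(L):=\min\{\|B\|_1:\ BB^\top=L,\ B\text{ has }k\text{ columns}\}.$$

**Proposition 1.** *(a) If $L$ is $s\times s$ and has rank $r$, then $f_r(L)-f_{r+d}(L)\le\sqrt{2\|L\|srd}$.*

*(b) There are universal constants $N_0,c_1>0$ with the following property. Let $N_0\le N\le r$ and $s\ge N_0rN$ be integers, and put $D:=\lfloor r/N\rfloor$. Some $G\in\mathbb R^{s\times(r+D)}$ has rank $r$, nonzero singular values in $[\sqrt s/2,\sqrt s]$, rows of norm at least one, and*

$$f_k(GG^\top)\ge\|G\|_1+c_1sD\sqrt N\qquad\text{for all }r\le k\le r+D/2.$$

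Since $D\sqrt N\asymp\sqrt{rD}$, the two parts match. Thus $d$ extra columns can gain order $\sqrt{\lambda srd}$ in log prior density, while (2.1) charges $Asd\ell$. These balance at $d\asymp\kappa r$, where

$$\kappa:=\frac{\lambda}{A^2s\ell^2}.$$

## 3 Asymptotic properties of the posterior distribution

### 3.1 Class of covariance matrices

Fix $\psi_0>0$. Let $\mathcal C_0(p,r,s,\lambda,\zeta)$ consist of the matrices $\Sigma^\star=L^\star+\psi^\star I$ such that $L^\star\succeq0$ has rank $r$ and at most $s$ nonzero rows, and

$$\lambda_1(\Sigma^\star)\le\lambda,\qquad\psi^\star\ge\psi_0,\qquad\lambda_r(L^\star)\ge\zeta.$$

Let $S^\star$ index the nonzero rows. The subclass $\mathcal C(p,r,s,\lambda,\zeta)$ also requires $|S^\star|=s$ and the *row condition* $\|L^\star e_j\|\ge\zeta$ for $j\in S^\star$.

This is the class of OLK, except that they write $|S^\star|\le s$. Their proof uses equality, and Section 4 shows that the distinction matters.

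The quantities $p,q,r,s,\lambda,\zeta$ may depend on $n$.

**Assumption 1.** $r\le q$, $\ r\le s=o(p)$, $\ \psi_0\le\lambda\lesssim s\ell^2$, and $\epsilon:=\lambda\sqrt{sr\ell/n}\to0$.

Compared with OLK, we add $s=o(p)$ and relax $\lambda\lesssim s$.

### 3.2 The number of spurious factors

**Theorem 2.** *Suppose Assumption 1 holds and $A\ge68$. If $\zeta\ge c_0\epsilon$ for a sufficiently large constant $c_0$, then*

$$\inf_{\Sigma^\star\in\mathcal C(p,r,s,\lambda,\zeta)}\mathsf P_{\Sigma^\star}\big[\Pi(r\le\xi\le r+64\kappa r\mid Y_{1:n})\big]\to1.$$

Our main result is that this excess is attained.

**Theorem 3.** *Suppose Assumption 1 holds, $q\ge2r$, $r=o(s)$ and $r\ell^2=o(\lambda)$. For each $A>0$ there is a constant $C$, depending only on $A\wedge1$, with the following property. If $(\kappa\wedge1)r\ge C$, then some sequence $\Sigma^\star\in\mathcal C(p,r,s,\lambda,1)$ with $\lambda_r(L^\star)\ge\lambda/8$ satisfies*

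$$\mathsf P_{\Sigma^\star}\big[\Pi\big(\xi>r+(\kappa\wedge1)r/C\mid Y_{1:n}\big)\big]\to1.$$

**Corollary 4.** *Assume the conditions in the first sentence of Theorem 3, and let $\epsilon\ll\zeta\le1$. Some fixed $A$ makes the posterior concentrate on $\xi=r$, uniformly over $\mathcal C(p,r,s,\lambda,\zeta)$, if and only if*

$$\lambda r\lesssim s\log^2(p\vee n).$$

For sufficiency, take $A$ so large that $64\kappa r<1$. For necessity, apply Theorem 3 along a subsequence on which $\lambda r/(s\ell^2)\to\infty$.

As an illustration, take $p=n$, $\lambda=s\asymp n^{1/5}$, $r\asymp n^{1/10}$ and $q\asymp\sqrt n$. The hypotheses of the $(1+\delta)r$ bound of OLK hold. Yet for every fixed $A\ge68$, the worst-case number of spurious factors has order $n^{1/10}/\log^2n$.

**Remark 1.** Theorem 2 extends the $(1+\delta)r$ bound to $\lambda\lesssim s\ell^2$, and this range is also sharp. Suppose $\lambda\gg s\ell^2$, $A\ge1$ and $C\le r=o(s)$. Theorem 3, applied with $A^2s\ell^2$ in place of $\lambda$, gives $\xi>(1+1/C)r$, and here $C$ is universal.

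### 3.3 Changing the weights or the slab

A heavier penalty than (2.1) could suppress spurious factors, but it must then suppress detectable ones as well.

**Theorem 5.** *Suppose Assumption 1 holds, $q>r$, $r^2=o(s)$ and $R:=\lambda r/(s\ell^2)\to\infty$. Let*

$$\zeta:=cR^{1/4}\lambda\sqrt{s\ell/n}$$

*for a sufficiently small universal $c>0$. There are $\Sigma_1\in\mathcal C(p,r,s,\lambda,\zeta)$ and $\Sigma_2\in\mathcal C(p,r+1,s,\lambda,\zeta)$ with common support $S^\star$ such that, for every sequence of weights $\pi(S,\xi)$ replacing (2.1),*

$$\min\Big\{\mathsf P_{\Sigma_1}\big[\Pi(S=S^\star,\xi=r\mid Y_{1:n})\big],\ \mathsf P_{\Sigma_2}\big[\Pi(S=S^\star,\xi=r+1\mid Y_{1:n})\big]\Big\}\to0.$$

In contrast, thresholding recovers the support and the rank once $\zeta$ is a large multiple of $\lambda\sqrt{s\ell/n}$. To see this, let $\hat\psi$ be the median diagonal entry of $\hat\Sigma$. With probability tending to one, $\hat\Sigma-\hat\psi I-L^\star$ has entries $O(\lambda\sqrt{\ell/n})$, and its $S^\star\times S^\star$ block has norm $O(\lambda\sqrt{s\ell/n})$. So the entries of $\hat\Sigma-\hat\psi I$ exceeding $\zeta/(2\sqrt s)$ in magnitude identify $S^\star$, and the eigenvalues of that block above $\zeta/2$ give the rank.

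Every choice of weights therefore loses a factor $R^{1/4}$, which is $r^{1/4}/\sqrt\ell$ when $\lambda=s$. The overestimation does disappear if the slab is changed.

**Proposition 6.** *Keep (2.1) with $A\ge68$ and replace the Laplace slab by $\mathsf N(0,1)$. Suppose Assumption 1 holds, $\lambda\lesssim s\ell$, and $\zeta\ge c_0\epsilon$ for a sufficiently large $c_0$. Then*

$$\inf_{\Sigma^\star\in\mathcal C_0(p,r,s,\lambda,\zeta)}\mathsf P_{\Sigma^\star}\big[\Pi(\xi=r\mid Y_{1:n})\big]\to1.$$

This needs neither the row condition nor any further restriction on $r$.

## 4 An explicit example

Let $H\in\mathbb R^{10\times5}$ have rows $e_a-e_b$ for $1\le a<b\le5$, the pairwise contrasts of five latent variables. It has rank four and $\|H\|_1=20$.

**Proposition 7.** *We have $f_4(HH^\top)>20.042$. Moreover, let $A>0$, $q\ge5$, $p\to\infty$ and $\ell^5=o(n)$. Put $\tau:=10^4(A+20)\ell$, let $L^\star$ be $\tau^2HH^\top$ padded with zeros, and let $\psi^\star=\psi_0$. Then the AdaSS posterior satisfies $\mathsf P_{\Sigma^\star}[\Pi(\xi\ge5\mid Y_{1:n})]\to1$.*

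Now take $p=n$, $\zeta=1$ and $s=\lambda=\lceil\ell^3\rceil$. Two consequences follow.

- If $s$ is only an upper bound on $|S^\star|$, the example meets every hypothesis of Theorem 1 of OLK. It violates both conclusions (the first for $\delta<1/4$). That theorem should therefore be read with $s=|S^\star|$.
- Append $s-10$ nonzero rows so small that the law of the sample changes by $o(1)$ in total variation. Then $|S^\star|=s$, only the row condition fails, and the posterior is still inconsistent.

OLK conjectured that the row condition is indispensable. The second point confirms this for their prior, while Proposition 6 shows that it is not true of all priors.

## 5 Concluding remarks

We found the order of the worst-case overestimation of the AdaSS posterior and traced it to the lack of rotation invariance of the slab. The extra columns are almost linearly dependent on the others, since $\lambda_{r+1}(BB^\top)=O(\epsilon)$ a posteriori. Counting nonzero columns can thus fail even when the spectrum of $BB^\top$ is accurate.

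The lower bounds are asymptotic and their constants are large, so we make no claim about moderate samples. We do not know whether the condition $r\ell^2=o(\lambda)$ in Theorem 3 can be weakened, or how large $\xi/r$ can be when $\kappa\to\infty$.

# Supplement

## A Proofs

### A.1 Proof of Proposition 1

**Part (a).** Let $J:=[I_r,0]^\top\in\mathbb R^{(r+d)\times r}$. By the singular value decomposition, every $r$-dimensional subspace of $\mathbb R^{r+d}$ has an orthonormal basis $U$ with $J^\top U$ symmetric positive semidefinite. The subspace meets the range of $J$ in dimension at least $r-d$. Hence $\operatorname{tr}(J^\top U)\ge r-d$ and $\|U-J\|_F^2\le2d$. For every $B$ with $\omega$ rows and $r+d$ columns,

$$\|BU\|_1\le\|BJ\|_1+\sqrt{\omega r}\,\|B(U-J)\|_F\le\|B\|_1+\|B\|\sqrt{2\omega rd}.\tag{A.1}$$

Apply this to a minimizer for $f_{r+d}(L)$ and its row space.

**Part (b).** Put $K:=r+D$ and note that $r<2ND$. Split $[K]$ into $D$ blocks of sizes $N_b\ge N+1$. Let $V\subset\mathbb R^K$ be the $r$-dimensional space of vectors that sum to zero on each block, and let $P$ be the projection onto it. Put $v_a:=Pe_a/\|Pe_a\|$, and let $\delta(x)$ be the distance from $x$ to the nearest line $\mathbb Rv_a$.

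Let $\Omega$ be a uniformly random subset of $[K]$. Let $P_\Omega$ project onto the vectors of $V$ supported in $\Omega$, and define $\phi(x):=\mathsf E\|P_\Omega x\|$.

*Step 1: $\phi$ grows linearly away from the lines.* On a block of size $j$, symmetry makes $\mathsf EP_\Omega$ a multiple of the centering matrix. Its trace is $j/2-1+2^{-j}$, so the multiple lies in $[1/2-1/j,1/2]$.

Fix a unit $x\in V$ with nearest line $\mathbb Rv_a$. Write $\delta=\delta(x)$ and $Q=\|P_\Omega x\|^2$, so that $\mathsf EQ\ge1/2-1/N$.

The projection of $x$ onto $V\cap v_a^\perp=\{y\in V:y_a=0\}$ has norm $\delta$. Given $a\notin\Omega$, we therefore have $Q\le\delta^2$, and the same symmetry argument gives $Q$ a conditional mean of at least $\delta^2/3$. On this event $\delta(\sqrt Q-Q)\ge(1-\delta)Q$. Hence

$$\mathsf E(\sqrt Q-Q)\ge\delta(1-\delta)/6.$$

Next, $Q\le\sum_{j\in\Omega}x_j^2$ and $\max_jx_j^2\le1-\delta^2$. Thus $\mathsf EQ^2\le\frac14+\frac14\sum_jx_j^4\le\frac12-\frac{\delta^2}4$, and

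$$\mathsf E(\sqrt Q-Q)\ge\tfrac12\mathsf E(Q-Q^2)\ge\delta^2/8-1/(2N).$$

Average the two bounds with weights $3/7$ and $4/7$. By homogeneity,

$$\phi(x)\ge(1/2-2/N)\|x\|+\delta(x)/14\qquad(x\in V).\tag{A.2}$$

*Step 2: a short frame cannot follow the lines.* Let $X=(x_1,\dots,x_k)$ satisfy $XX^\top=P$, where $k=r+d$ and $0\le d\le D/2$. Then $x_i\in V$, $\|x_i\|\le1$ and $\sum_i\|x_i\|^2=r$. We claim that

$$T:=\sum_i\delta(x_i)\ge D(\sqrt N-7)/12.\tag{A.3}$$

Let $a(i)$ label the line nearest to $x_i$. Change signs so that $t_i:=\langle x_i,v_{a(i)}\rangle\ge0$. Then $\sum_i(1-t_i^2)=d+\sum_i\delta(x_i)^2\le d+T$, and

$$\sum_i\|x_i-v_{a(i)}\|\le\sum_i\{\delta(x_i)+1-t_i^2\}\le d+2T.$$

Call $i$ good if $t_i^2>1/2$. At most $2(d+T)$ indices are not good. Good indices have distinct labels, because $\sum_i\langle x_i,v_a\rangle^2=1$.

Let $J_b$ be the set of good indices with labels in block $b$, and put $z_b:=N_b-|J_b|$. Then $\sum_bz_b\le D+d+2T$. Distinct $v_a$ in block $b$ have inner product $-1/(N_b-1)$, so

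$$\Big\|\sum_{i\in J_b}v_{a(i)}\Big\|^2=\frac{|J_b|z_b}{N_b-1}\le z_b.$$

Put $\nu_b:=1-\|X\mathbf 1_{J_b}\|^2/|J_b|\in[0,1]$, with $\nu_b=0$ if $J_b$ is empty. The sets $J_b$ are disjoint and $I-X^\top X$ is a projection of rank $d$, so $\sum_b\nu_b\le d$. Using $\sqrt N\le\sqrt{|J_b|}+\sqrt{z_b}$ and $\sqrt{z_b}\le z_b$, we get

$$\sqrt N(1-\nu_b)\le\|X\mathbf 1_{J_b}\|+z_b\le2z_b+\sum_{i\in J_b}\|x_i-v_{a(i)}\|.$$

Summing over $b$ gives $\sqrt N(D-d)\le2D+3d+6T$, which implies (A.3).

We have $\sum_i\|x_i\|\ge r$. Also $\phi(Pe_a)\le1/2$, because $P_\Omega e_a=0$ when $a\notin\Omega$. So (A.2) and (A.3) yield

$$\sum_{i\le k}\phi(x_i)-\sum_{a\le K}\phi(Pe_a)\ge D(\sqrt N/168-5).\tag{A.4}$$

*Step 3: sampling the rows.* Let $h:=P_\Omega z$, with $z$ an independent standard normal vector. Then $\mathsf E|\langle h,x\rangle|=\sqrt{2/\pi}\,\phi(x)$.

Given $\Omega$, $\|h\|^2$ is chi-squared. Its number of degrees of freedom has mean in $[r/3,r/2]$ and variance at most $K/4$. Chebyshev's inequality gives $\Pr(\|h\|<1)\lesssim1/r\le1/N$.

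Set $g:=h$ if $\|h\|\ge1$, and otherwise set $g:=\pm v_1$ with a random sign. For unit $x$, this changes the first two moments of $|\langle h,x\rangle|$ by $O(1/N)$. The vector $g$ is sub-Gaussian with a universal constant.

Let $G$ have $s$ independent rows distributed as $g$. Symmetrization and contraction give

$$\mathsf E\sup_{x\in V,\|x\|\le1}\big|s^{-1}\|Gx\|_1-\mathsf E|\langle g,x\rangle|\big|\le4\sqrt{r/s}.$$

The sub-Gaussian covariance bound (Vershynin, 2018, Theorem 4.7.1) gives $\mathsf E\|s^{-1}G^\top G-\mathsf Egg^\top\|\lesssim\sqrt{r/s}$. Hence some realization satisfies

$$\sup_{x\in V,\|x\|\le1}\big|s^{-1}\|Gx\|_1-\sqrt{2/\pi}\,\phi(x)\big|+\|s^{-1}G^\top G-P/2\|\lesssim\sqrt{r/s}+1/N.$$

For large $N_0$ it has the stated rank, singular values and row norms.

Every $B$ with $BB^\top=GG^\top$ equals $GX$, where $X=G^+B$ satisfies $XX^\top=P$. Also $G=GP$. In passing from (A.4) to $s^{-1}(\|GX\|_1-\|GP\|_1)$, the total error is at most a universal multiple of

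$$r(\sqrt{r/s}+1/N)\le2D(\sqrt{N/N_0}+1).$$

Taking $N_0$ large completes the proof. ∎

### A.2 Proofs of Theorem 2 and Proposition 6

We first state five lemmas, which are proved in Section B. Assumption 1 is in force, so $sr\ell=o(n)$ and $\lambda^2sr=o(n)$. For the normal slab we also assume $\lambda\lesssim s\ell$. All statements hold for large $n$, uniformly over $\Sigma^\star\in\mathcal C_0$.

Let $\mathcal L(\Sigma)$ be the likelihood ratio of $\Sigma$ to $\Sigma^\star$. We work on the event $\mathcal E:=\{\operatorname{tr}\hat\Sigma\le m^2\}$, whose probability tends to one by Markov's inequality.

For the Laplace slab put $\operatorname{pen}(B):=\|B\|_1$ and $\Lambda:=r\sqrt{s\lambda}$. For the normal slab put $\operatorname{pen}(B):=\|B\|_F^2/2$ and $\Lambda:=r\lambda/2$. In both cases, an $r$-column factor $B^\star$ of $L^\star$ has $\operatorname{pen}(B^\star)\le\Lambda\lesssim sr\ell$.

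**Lemma 8.** *If $B^\circ B^{\circ\top}=L^\star$ and $B^\circ$ has $K\le q\wedge2r$ columns, then on $\mathcal E$,*

$$\int\mathcal L\,d\Pi\ge\exp\{-\operatorname{pen}(B^\circ)-(A+20)sK\ell\}.$$

By Fubini's theorem, every fixed set $\mathcal U$ then satisfies

$$\mathsf P_{\Sigma^\star}[\Pi(\mathcal U\mid Y_{1:n})]\le o(1)+\Pi(\mathcal U)\,e^{\operatorname{pen}(B^\circ)+(A+20)sK\ell}.\tag{A.5}$$

**Lemma 9.** *For some constant $M$, the expected posterior probability of the set $\mathcal G$ defined by*

$$A\omega\xi\ell\le2\Lambda+(4A+42)sr\ell,\qquad\|BB^\top-L^\star\|\le M\epsilon,\qquad|\psi/\psi^\star-1|\le\sqrt{r\ell/n}$$

*tends to one. The same holds when the prior is conditioned on $(S,\xi)=(S^\star,r)$.*

Suppose $\zeta>M\epsilon$. On $\mathcal G$, Weyl's inequality gives $\omega\wedge\xi\ge r$ and $\|B\|^2\le2\lambda$. The row condition, when assumed, gives $S\supset S^\star$.

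Lemma 8 loses order $sr\ell$ in the exponent, which is too much to detect a single column. We therefore compare dimensions directly. With $\varphi$ denoting the joint slab density, put

$$I_k(S,\psi;\mathcal B):=\int_{\mathcal B\cap\mathbb R^{S\times k}}\mathcal L(BB^\top+\psi I)\,\varphi(B)\,dB,$$

and omit $\mathcal B$ when there is no restriction. The posterior of $(S,\xi,\psi)$ is proportional to $\pi(S,\xi)I_\xi(S,\psi)\Pi(d\psi)$.

**Lemma 10 (deleting columns).** *Let $\omega\ge r$, $d\ge1$, $\psi\ge1/n$, $\alpha\ge0$ and $\beta\le\sqrt n$. Suppose there is $F\in\mathbb R^{p\times r}$ such that $u^\top\hat\Sigma u\le(1+\alpha)\psi\|u\|^2$ for all $u$ supported in $S$ with $F^\top u=0$. Then on $\mathcal E$,*

$$I_{r+d}(S,\psi;\{\|B\|\le\beta\})\le\exp\{18\omega d\ell+nd\alpha^2/4+\beta\sqrt{2\omega rd}\}\,I_r(S,\psi).$$

*For the normal slab, the last term in the exponent can be omitted.*

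**Lemma 11 (adding columns).** *Let $k<K$, $\omega K\le n$ and $\psi\ge1/n$. Suppose every $B\in\mathcal B\subset\mathbb R^{S\times k}$ has $\|B\|_F\le n$ and $\|B\|_1\ge f_K(BB^\top)+\gamma$. For the Laplace slab,*

$$I_k(S,\psi;\mathcal B)\le\exp\{2\omega(K-k)\ell+3K^2\ell-\gamma\}\,I_K(S,\psi).$$

**Lemma 12.** *If $L_1,L_2\succeq0$ are $\omega\times\omega$ and have rank at most $k$, then $|f_k(L_1)-f_k(L_2)|\le k\sqrt{2\omega\|L_1-L_2\|}$.*

*Proof of Theorem 2 and Proposition 6.* Take $c_0>M$, so that $\xi\ge r$ on $\mathcal G$.

An $n\times\omega$ standard normal matrix has norm above $\sqrt n+\sqrt\omega+y$ with probability at most $2e^{-y^2/2}$ (Vershynin, 2018, Section 7.3). Apply this to the noise with $y=2\sqrt{\omega\ell}$, and take a union bound over $S$. With probability tending to one,

$$u^\top\hat\Sigma u\le\psi^\star(1+3\sqrt{\omega\ell/n})^2\|u\|^2\tag{A.6}$$

for every $S$ and every $u$ supported in $S$ with $B^{\star\top}u=0$.

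On $\mathcal G$ we have $\omega\ge r$ and $\omega\ell=o(n)$. So Lemma 10 applies with $F=B^\star$, $\alpha=8\sqrt{\omega\ell/n}$ and $\beta=\sqrt{2\lambda}$. Since $\pi(S,r+d)/\pi(S,r)=e^{-A\omega d\ell}$, summing over $S$ and integrating over $\psi$ gives

$$\Pi(\mathcal G,\xi=r+d\mid Y_{1:n})\le\max_\omega\exp\{-(A-34)\omega d\ell+2\sqrt{\lambda\omega rd}\}.$$

The maximum is over the support sizes occurring in $\mathcal G$.

In Theorem 2 we have $\omega\ge s$. For $d>64\kappa r$, the square root term is then at most $A\omega d\ell/4$. In Proposition 6 that term is absent for every $d\ge1$. In both cases the bound is at most $e^{-Ad\ell/4}$, whose sum over $d\ge1$ tends to zero. ∎

### A.3 Proof of Theorem 3

Let $N:=\lceil C_2/(\kappa\wedge1)\rceil$, where $C_2\ge N_0$ is chosen below, and let $C:=8C_2$. Then $N\le r$ and $rN/s\lesssim r/s+r\ell^2/\lambda\to0$. Take $G$ and $D$ from Proposition 1, pad $G$ with zero rows, and set

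$$L^\star:=\frac\lambda{2s}GG^\top,\qquad\psi^\star:=\psi_0,\qquad K:=r+D,\qquad\Gamma:=c_1D\sqrt{Ns\lambda/2}.\tag{A.7}$$

The nonzero eigenvalues of $L^\star$ lie in $[\lambda/8,\lambda/2]$. Its nonzero rows have norm at least $\lambda/(4\sqrt s)$, which diverges because $\lambda^2/s\ge\lambda r/s=A^2\ell^2\kappa r$. Thus $\Sigma^\star\in\mathcal C(p,r,s,\lambda,1)$. Moreover, $f_k(L^\star)\ge f_K(L^\star)+\Gamma$ for $r\le k\le r+D/2$.

On $\mathcal G$ we have $\xi\ge r$ and $S\supset S^\star$, and hence

$$A\omega\ell\le2\sqrt{s\lambda}+(4A+42)s\ell.\tag{A.8}$$

In particular $\omega\lesssim s$. Consider the part of $\mathcal G$ where $\xi=k\le r+D/2$. By Lemma 12, replacing $L^\star$ by $BB^\top$ changes $f_k$ and $f_K$ by $o(r\sqrt s)$. This is $o(\Gamma)$, since $\Gamma\gtrsim r\sqrt{s\lambda/N}$ and $\lambda\ge r\ge N$. Therefore

$$\|B\|_1\ge f_k(BB^\top)\ge f_K(BB^\top)+\Gamma/2.\tag{A.9}$$

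Lemma 11 and (2.1) now give

$$\Pi(\mathcal G,\xi=k\mid Y_{1:n})\le\max_\omega\exp\{(A+2)\omega D\ell+3K^2\ell-\Gamma/2\}.$$

We have $K^2\le8rND=o(sD)$ and $As\ell=\sqrt{s\lambda/\kappa}$. By (A.8), the positive terms in the exponent total at most $C_3D\sqrt{s\lambda/(\kappa\wedge1)}$, where $C_3$ depends only on $A\wedge1$. This is at most $\Gamma/4$ once $C_2\ge32C_3^2/c_1^2$.

The sum over $k$ is then at most $(D+1)e^{-\Gamma/4}\to0$. So the posterior concentrates on $\xi>r+D/2$. Finally, $D/2\ge r/(4N)\ge(\kappa\wedge1)r/C$. ∎

### A.4 Proof of Theorem 5

The assumptions imply $r\to\infty$, $\lambda\ge r$, $\lambda^2/s\to\infty$ and $\zeta\lesssim\epsilon\to0$. Use (A.7) with $N=r$ and $D=1$, so that $\Gamma=c_1\sqrt{\lambda rs/2}\gg s\ell$. Choose a unit vector $w$ supported in $S^\star$ with $L^\star w=0$. For $c\le1$, the matrices

$$\Sigma_1:=L^\star+\psi_0I,\qquad\Sigma_2:=c^2L^\star+\zeta ww^\top+(\lambda/2)I$$

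belong to the stated classes. Let $\mathcal M_k:=\int I_k(S^\star,\psi)\Pi(d\psi)$, which does not involve the weights $\pi$. The bounds below hold with probability tending to one.

Under $\Sigma_1$, the conditional version of Lemma 9 shows that $\mathcal G$ contributes at least half of $\mathcal M_r$. Inequality (A.9) holds as before, so Lemma 11 gives

$$\mathcal M_r\le2e^{2s\ell+3(r+1)^2\ell-\Gamma/2}\mathcal M_{r+1}\le e^{-\Gamma/4}\mathcal M_{r+1}.$$

Under $\Sigma_2$, apply the conditional version of Lemma 9 with rank $r+1$. At least half of $\mathcal M_{r+1}$ comes from the set where $\|B\|\le c\sqrt\lambda$ and $|2\psi/\lambda-1|\le\sqrt{s\ell/n}$.

Let $F$ be an $r$-column factor of $L^\star$, and regard the weak factor as part of the noise. For $S=S^\star$ and $F^\top u=0$, (A.6) then holds with $\lambda/2+\zeta$ in place of $\psi^\star$. Since $\zeta/\lambda\gg\sqrt{s\ell/n}$, Lemma 10 applies with $\alpha=3\zeta/\lambda$. As $n\zeta^2/\lambda^2=c^2\sqrt{\lambda rs}$, a small $c$ gives

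$$\mathcal M_{r+1}\le2\exp\{18s\ell+(9c^2/4+\sqrt2c)\sqrt{\lambda rs}\}\,\mathcal M_r\le e^{\Gamma/8}\mathcal M_r.$$

If $\pi(S^\star,r+1)\ge e^{-3\Gamma/16}\pi(S^\star,r)$, the true model has posterior probability at most $e^{-\Gamma/16}$ under $\Sigma_1$. Otherwise the same bound holds under $\Sigma_2$. ∎

### A.5 Proof of Proposition 7

A four-column factor of $HH^\top$ is $HX$, where the columns $x_1,\dots,x_4$ of $X$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^5$. Define $v_1,\dots,v_5$ as in Section A.1, with a single block.

For $y\in\mathbb R^4$ we have $\sum_{a<b}|y_a-y_b|\ge\sqrt{12}\,\|y-\bar y\mathbf 1\|$. To see this, write $y$, up to a constant, as a nonnegative combination of indicators of its upper level sets. The left side is additive over this decomposition and the right side is subadditive. For a set of size $j\in\{1,2,3\}$, the claim reads $j(4-j)\ge\sqrt{3j(4-j)}$, which holds.

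Let a unit $x\in\mathbf 1^\perp$ make angle $\theta$ with its nearest line $\mathbb Rv_a$. Since $\sum_b\langle x,v_b\rangle^2=5/4$, we have $\theta\le\pi/3$. Separating the pairs that contain $a$ gives

$$\|Hx\|_1\ge5|\langle x,e_a\rangle|+\sqrt{12}\sin\theta=\sqrt{20}\cos\theta+\sqrt{12}\sin\theta=:g(\theta).$$

The function $g$ is concave on $[0,\pi/3]$, and $g(\pi/3)>g(1/4)>g(0)$. Hence

$$g(\theta)\ge g(0)+4\{g(1/4)-g(0)\}\min(\theta,1/4).$$

Suppose exactly $j$ of the four angles $\theta_i$ are below $1/4$. Their lines are distinct, and after sign changes $\|x_i-v_{a(i)}\|\le\theta_i$. These $j$ angles sum to at least $(j-1)/4$:

- For $j=2$, compare the inner products $0$ and $-1/4$.
- For $j=3,4$, compare the norms of $\sum x_i$ and $\sum v_{a(i)}$. They differ by $\sqrt j-\sqrt{j(5-j)/4}\ge(j-1)/4$.

Thus $\sum_{i\le4}\min(\theta_i,1/4)\ge3/4$, and

$$\|HX\|_1\ge g(0)+3g(1/4)>4.4721+3(5.1901)>20.042.$$

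For the second claim, Assumption 1 holds with $r=4$, $s=10$ and $\lambda=5\tau^2+\psi_0$. On $\mathcal G$ we have $\xi\ge4$. Lemma 12, applied to the ten active rows, shows that $\mathcal G\cap\{\xi=4\}$ is contained in $\mathcal U:=\{\xi=4,\ \|B\|_1\ge20.04\tau\}$.

A Laplace variable $Z$ has $\mathsf Ee^{0.999|Z|}=10^3$. Markov's inequality gives

$$\Pi(\mathcal U)\le e^{A\ell}\sum_{\omega\ge1}(10^3e^{-A\ell})^{4\omega}e^{-0.999\cdot20.04\tau}\le e^{-20.01\tau}.$$

By (A.5) with $B^\circ=\tau H$, the expected posterior probability of $\mathcal U$ is at most $o(1)+e^{-0.01\tau+50(A+20)\ell}\to0$. ∎

## B Proofs of lemmas in Section A

Call $\Sigma_1,\Sigma_2\succeq I/n$ *close* if $e^{-\eta}\Sigma_1\preceq\Sigma_2\preceq e^\eta\Sigma_1$ with $\eta=m^{-5}$. This holds, for example, if $\|\Sigma_1-\Sigma_2\|\le m^{-6}$. On $\mathcal E$, close matrices satisfy

$$|\log\mathcal L(\Sigma_1)-\log\mathcal L(\Sigma_2)|\le\tfrac n2(p\eta+2\eta n\operatorname{tr}\hat\Sigma)\le1.\tag{B.1}$$

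The normalizing sum in (2.1) lies in $[e^{-A\ell},1]$ for large $n$.

### B.1 Proof of Lemma 8

Restrict the integral to $(S,\xi)=(S^\star,K)$, to entries of $B$ within $m^{-8}$ of those of $B^\circ$, and to $\psi\in[\psi^\star,\psi^\star+m^{-8}]$. There $\|\Sigma-\Sigma^\star\|\le m^{-6}$, so $\mathcal L\ge e^{-1}$.

The three restrictions have successive prior probabilities at least

$$e^{-s\ell-AsK\ell},\qquad e^{-\operatorname{pen}(B^\circ)-9sK\ell},\qquad c'm^{-8}(\lambda+1)^{-a_1-1},$$

where $c'>0$ depends on $a_1,a_2,\psi_0$. Since $\log(\lambda+1)=o(s\ell)$, the claim follows. ∎

### B.2 Proof of Lemma 9

We follow the prior mass and entropy scheme of Ghosal, Ghosh and van der Vaart (2000). Define $t$ by $At\ell=2\Lambda+(4A+42)sr\ell$, so that $t\lesssim sr$. Then

$$\Pi(\omega\xi>t)\le e^{A\ell}\sum_{j>t}je^{-Aj\ell}\le2e^{A\ell-At\ell/2},$$

and (A.5) with $B^\circ=B^\star$ shows that this event is negligible a posteriori.

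Within $\{\omega\xi\le t\}$, consider the event that some entry of $B$ exceeds $n$ in magnitude or that $\psi\notin[1/n,e^n]$. Its prior probability is exponentially small in $n$. Since $sr\ell=o(n)$, it is negligible too.

Partition what remains by fixing $(S,\xi)$ and confining $\log\psi$ and each entry of $B$ to intervals of length $m^{-9}$. There are $e^{O(t\ell)}$ cells. Within a cell, $BB^\top$ varies by at most $2m^{-7}$ in norm, so any two covariance matrices in it are close.

Let $\mu_j$ be the eigenvalues of $\Sigma^{\star-1}\Sigma$. Then $\mathsf P_{\Sigma^\star}[\sqrt{\mathcal L(\Sigma)}]=e^{-n\rho(\Sigma)}$, where

$$\rho(\Sigma):=\frac12\sum_j\log\frac{1+\mu_j}{2\sqrt{\mu_j}}.$$

From each cell that meets $\mathcal U:=\{n\rho>M_1sr\ell\}$, select one point of $\mathcal U$. By Markov's inequality, all selected points have $\mathcal L\le e^{-M_1sr\ell}$, except with probability $e^{O(t\ell)-M_1sr\ell/2}$. For a large constant $M_1$, (B.1) and Lemma 8 then show that $\mathcal U$ is negligible.

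Outside $\mathcal U$ we have $\rho=o(1)$, and therefore $\sum_j(\mu_j-1)^2\lesssim sr\ell/n$. The value $\psi/\psi^\star$ occurs among the $\mu_j$ at least $p-r-\sqrt t\ge p/2$ times. Hence

$$(\psi/\psi^\star-1)^2\lesssim\frac{sr\ell}{np}=o(r\ell/n),\qquad\|BB^\top-L^\star\|\le2\lambda\max_j|\mu_j-1|\lesssim\epsilon.$$

Conditioning on the true model only increases the prior mass used in Lemma 8, so the same proof applies in that case. ∎

### B.3 Proof of Lemma 10

Fix $B\in\mathbb R^{S\times(r+d)}$ with $\|B\|\le\beta$, and put $\Sigma=BB^\top+\psi I$. The matrix $F^\top\Sigma^{-1}B$ has $r$ rows, so its kernel contains a $d$-dimensional subspace $W$. With $P_W$ the projection onto $W$, set

$$\Sigma':=\Sigma-BP_WB^\top,\qquad\Delta:=\Sigma'^{-1}-\Sigma^{-1}=\Sigma^{-1}BP_WB^\top\Sigma'^{-1}.$$

Then $0\preceq\psi\Delta\prec I$. Also $\Delta$ has rank at most $d$, is supported on $S\times S$, and satisfies $F^\top\Delta=0$. Let $t_1,\dots,t_d\in[0,1)$ list the nonzero eigenvalues of $\psi\Delta$, padded with zeros.

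The hypothesis gives $\operatorname{tr}(\Delta\hat\Sigma)\le(1+\alpha)\sum_it_i$. Since $\Sigma'\succeq\psi I$,

$$\det\Sigma'/\det\Sigma=\det(I-\Delta^{1/2}\Sigma'\Delta^{1/2})\le\prod_i(1-t_i).$$

Using $\log(1-t)\le-t-t^2/2$, we obtain

$$\log\frac{\mathcal L(\Sigma)}{\mathcal L(\Sigma')}\le\frac n2\sum_i(\alpha t_i-t_i^2/2)\le\frac{nd\alpha^2}4.\tag{B.2}$$

The subspace $W$ depends on $B$, so we discretize it. Take a volumetric net, in spectral norm, of the orthonormal bases of $W$ or of $W^\perp$, whichever has smaller dimension. This gives a fixed family of at most $(6m^7)^{(r+d)(r\wedge d)}\le e^{16rd\ell}$ subspaces. One of them, $W_0$, satisfies $\|P_W-P_{W_0}\|\le m^{-7}$.

For each member $W_0$ of the family, fix an orthonormal basis $V_0$ of $W_0$ and a basis $U_0$ of $W_0^\perp$ as in (A.1). By (A.1), (B.1) and (B.2),

$$\mathcal L(\Sigma)e^{-\|B\|_1}\le e^{1+nd\alpha^2/4+\beta\sqrt{2\omega rd}}\sum_{W_0}\mathcal L(BU_0U_0^\top B^\top+\psi I)\,e^{-\|BU_0\|_1}.$$

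The map $B\mapsto(BU_0,BV_0)$ preserves Lebesgue measure, and the entries of $BV_0$ lie in $[-\beta,\beta]$. After multiplication by $2^{-\omega(r+d)}$, each summand therefore integrates to at most $\beta^{\omega d}I_r(S,\psi)$. Since $r\le\omega$, the claim follows.

For the normal slab, $\varphi(B)=\varphi(BU_0)\varphi(BV_0)$. So (A.1) is not needed, and the integral over $BV_0$ is at most one. ∎

### B.4 Proof of Lemma 11

Let $\mu$ be the Haar probability measure on $K\times K$ orthogonal matrices. By rotation invariance of Lebesgue measure,

$$I_K(S,\psi)=2^{-\omega K}\int\mathcal L(\tilde B\tilde B^\top+\psi I)\int e^{-\|\tilde BO\|_1}\mu(dO)\,d\tilde B.$$

Restrict to $\tilde B=[B,E]$, where $B\in\mathcal B$ and the entries of $E$ lie in $[-n^{-2},n^{-2}]$. Adding $EE^\top$ to the covariance matrix decreases its inverse and raises its log determinant by at most $\|E\|_F^2/\psi\le n^{-2}$. So the likelihood falls by at most a factor $e$.

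Choose an orthogonal $O_0$ with $\|[B,0]O_0\|_1=f_K(BB^\top)$. If $\|O-O_0\|\le n^{-2}$, then

$$\|\tilde BO\|_1\le f_K(BB^\top)+\sqrt{\omega K}\,(n^{-2}\|B\|_F+\|E\|_F)\le\|B\|_1-\gamma+1.$$

The orthogonal group is covered by at most $(3n^2)^{K^2}$ balls of this radius, so each has $\mu$-measure at least $(3n^2)^{-K^2}$. Integrating over $E$ gives

$$I_K(S,\psi)\ge e^{\gamma-2}(3n^2)^{-K^2}n^{-2\omega(K-k)}I_k(S,\psi;\mathcal B),$$

which implies the claim. ∎

### B.5 Proof of Lemma 12

Let $B_iB_i^\top=L_i$, each with $k$ columns. We have $\|B_1^\top B_2\|_*=\|L_1^{1/2}L_2^{1/2}\|_*\ge\operatorname{tr}(L_1^{1/2}L_2^{1/2})$. Minimizing over orthogonal $O$,

$$\min_O\|B_1O-B_2\|_F^2=\operatorname{tr}L_1+\operatorname{tr}L_2-2\|B_1^\top B_2\|_*\le\|L_1^{1/2}-L_2^{1/2}\|_F^2\le\|L_1-L_2\|_*.$$

The last step is the inequality of Powers and Størmer (1970). The right side is at most $2k\|L_1-L_2\|$. Take $B_2$ to be a minimizer for $f_k(L_2)$ and use $\|\cdot\|_1\le\sqrt{\omega k}\,\|\cdot\|_F$. Exchanging $L_1$ and $L_2$ completes the proof. ∎
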